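# Convergence of Hermitian IFEAST on a circular contour with as few as three MINRES steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The IFEAST algorithm computes the eigenpairs of a Hermitian matrix in an interval by integrating inexact solutions of shifted linear systems around a contour. The bound of Gavin and Polizzi guarantees convergence when these solutions are accurate enough. We remove this accuracy condition when the contour is a circle that avoids the spectrum and the solver is MINRES, run for equally many steps at every shift. If the integral is exact or the trapezoidal rule is fine enough, then any number $\ell\ge3$ of steps gives local linear convergence, whereas two steps can stagnate. This holds with Rayleigh-Ritz when the subspace dimension equals the number of wanted eigenvalues. For larger subspaces it holds with harmonic Rayleigh-Ritz, provided that the center of the circle is not an eigenvalue. Under the same proviso we give a safeguarded variant that works with every even number of quadrature nodes. Its residuals tend to zero from every start with finite harmonic Ritz values, and it converges linearly to the wanted eigenpairs once the interval contains as many harmonic Ritz values as eigenvalues.

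**Key words.** FEAST, contour integration, MINRES, interior eigenvalues, inner-outer iteration

**AMS subject classifications.** 65F15, 65F10, 15A18

## 1. Introduction

Many applications require the eigenvalues of a large Hermitian matrix in an interval deep inside its spectrum. The FEAST algorithm [1, 2] reduces this task to independent shifted linear systems. When these are too large to factorize, they can be solved approximately with a Krylov method. The resulting algorithm, IFEAST, was introduced and analyzed by Gavin and Polizzi [3].

Their analysis treats the inner errors as arbitrary perturbations, which must therefore be small. In this paper we show that the errors made by MINRES at different points of a circle are closely related to one another. Near the solution, their exact contour integral reduces the eigenvector error even when the individual systems are solved very poorly.

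### 1.1. The IFEAST Algorithm

Let $A\in\mathbb C^{n\times n}$ be Hermitian, with orthonormal eigenvectors $x_j$. We work in exact arithmetic. After a shift and a scaling, the search interval is $(-1,1)$ and the contour is the unit circle. We assume that $\pm1$ are not eigenvalues and that

$$|\lambda_1|\le\dots\le|\lambda_m|<1<|\lambda_{m+1}|\le\dots\le|\lambda_n|,\qquad 1\le m<n .$$

The first $m$ eigenvalues are the wanted ones. For even $n_c\ge2$, the trapezoidal rule has nodes $z_k=e^{\mathrm i(2k-1)\pi/n_c}$, weights $\omega_k=z_k/n_c$, and filter

$$\hat\rho(t)=\sum_{k=1}^{n_c}\frac{\omega_k}{z_k-t}=\frac1{1+t^{n_c}} .$$

We write $n_c=\infty$ for exact integration, in which case $\hat\rho$ is the indicator of the interval.

> **Algorithm 1. IFEAST with MINRES**
>
> **Start with** the Ritz vectors $q_1,\dots,q_{m_0}$ of an initial subspace, where $m_0\ge m$.
>
> **For each** subspace iteration:
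> 1. For each $j$, apply at least $\ell$ steps of MINRES, started at zero, to $(z_k-A)y_{k,j}=q_j$. The number of steps may depend on $j$ and on the iteration, but not on $k$.
> 2. Form $\tilde q_j=\sum_k\omega_ky_{k,j}$.
> 3. Replace the $q_j$ by the Ritz vectors of $\operatorname{span}\{\tilde q_j\}$.

All shifts share one Lanczos process per column [4], so the number of products with $A$ does not depend on $n_c$.

For nonsingular $A$ we also use harmonic Rayleigh-Ritz about the center [5]. A pair $(\theta,q)$ is a harmonic Ritz pair of a subspace $\mathcal S$ if $(1/\theta,Aq)$ is a Ritz pair of $A^{-1}$ on $A\mathcal S$. Computing these pairs requires no solves with $A$. We order them by increasing $|\theta|\le\infty$ and take the vectors $Aq$ mutually orthogonal.

### 1.2. Challenges for IFEAST

Let $w_j$ be the error in $x_j$, and let $\gamma_j=\hat\rho(\lambda_j)$. The main bound of [3] is

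$$\|\tilde w_j\|\le\frac{|\gamma_{m_0+1}|+\alpha_j\Delta}{|\gamma_j|}\,\|w_j\|,\qquad \Delta=\sum_k\|\omega_k(z_k-A)^{-1}\|, \tag{1}$$

where $\alpha_j$ is the largest inner residual norm divided by $\|w_j\|$. It applies to any solver, and it gives a contraction when

$$\alpha_j\Delta<|\gamma_j|-|\gamma_{m_0+1}|. \tag{2}$$

Condition (2) involves the unknown error, so the inner tolerance in [3] is chosen heuristically. Refining the quadrature does not remove the condition, since for $n_c=\infty$ it still requires $\alpha_j\Delta<1$. Moreover, $\alpha_j\Delta$ can be arbitrarily large for an iteration that converges quickly (Section 4.2).

### 1.3. Prior Work: Accuracy Conditions for Inner Solves

Inexact inverse iteration and its subspace version converge linearly when the inner tolerances decrease suitably [6, 7]. Tang and Polizzi [2] analyze FEAST under sufficiently small errors in applying the filter. The residual form of FEAST [8, 9] tolerates solves of low relative accuracy in practice. Kressner, Liu, Roman, Shao and Shao [10] prove its local convergence for nonlinear problems when the filter is accurate enough. Kodali, Ramakrishnan and Motamarri [11] analyze a residual form of Chebyshev filtering with sufficiently accurate products. Each of these guarantees requires a perturbation to be small.

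Closer in spirit is the work of Jia [12], who uses properties of MINRES to allow tolerances near one in Rayleigh quotient iteration. That method has a single shift, which tends to the eigenvalue. We know of no corresponding result for contour integration.

Our error vectors are those of [3, 13]. The relation between an inner solve and a correction equation, used in Appendix A.3, is familiar from Simoncini and Eldén [14]. Our safeguarded variant takes the residual form from [8, 9] and the retention of the previous subspace from [15].

## 2. IFEAST without an Inner Tolerance

Fix $\nu$ with $m\le\nu<n$ and $|\lambda_\nu|<|\lambda_{\nu+1}|$, and put

$$\mu=|\lambda_{\nu+1}|,\qquad \mathcal U=\operatorname{span}\{x_{\nu+1},\dots,x_n\}.$$

A $\nu$-dimensional subspace $\mathcal X$ near $\operatorname{span}\{x_1,\dots,x_\nu\}$ has a unique basis $x_j+w_j$ with $w_j\in\mathcal U$. For $|\lambda|<\mu$, the formula $\|w\|_\lambda^2=w^HA(A-\lambda)w$ defines a norm on $\mathcal U$. For $\lambda\in\{\lambda_1,\dots,\lambda_\nu\}$ we measure the error by

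$$\varepsilon_\lambda^2=\sum_{j:\lambda_j=\lambda}\|w_j\|_\lambda^2,\qquad \varepsilon=\max_\lambda\varepsilon_\lambda .$$

These numbers do not depend on the choice of orthonormal eigenvectors. A tilde denotes their values after one iteration.

The inner iterations enter only through the quality of the best real polynomial filter of degree at most $\ell-1$,

$$E=\inf\Big\{\max_{j>\nu}|p(\lambda_j)|:\ \deg p\le\ell-1,\ \ |p|\ge1\text{ on }[-1,1]\Big\}.$$

A Chebyshev polynomial in $t^2$ shows that, for $\ell\ge3$,

$$E\le 1\Big/T_{\lfloor(\ell-1)/2\rfloor}\Big(1+2\,\frac{\mu^2-1}{\|A\|^2-\mu^2}\Big)<1,$$

with $E=0$ if $\|A\|=\mu$. For a wanted eigenvalue $\lambda$ we also put

$$C_\lambda=\frac{2(\mu+|\lambda|)}{\sqrt{(\mu^2-1)(1-\lambda^2)}} .$$

### 2.1. Convergence

**Theorem 1.** *Let $\ell\ge3$, $\nu=m$ and $\beta=\max\{|\lambda_m|,1/\mu\}$. Consider Algorithm 1 in either of the following cases:*

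*(a) $m_0=m$;*

*(b) $m_0\ge m$, $A$ is nonsingular, and harmonic Ritz vectors replace Ritz vectors.*

*Let $\mathcal X=\operatorname{span}\{q_1,\dots,q_m\}$. For every wanted eigenvalue $\lambda$ we have $\tilde\varepsilon_\lambda\le(\sigma_\lambda+o(1))\,\varepsilon_\lambda$ as $\varepsilon\to0$, uniformly in the step counts and in the remaining columns, where*

$$\sigma_\lambda=\frac{\hat\rho(\mu)}{\hat\rho(\lambda)}+\min\left\{\sqrt{1-\frac{\mu-|\lambda|}{\mu+|\lambda|}(1-E^2)}+2n_c\beta^{n_c-1}E,\ \ C_\lambda E\right\}. \tag{3}$$

*For $n_c=\infty$ the term containing $\beta$ is omitted. In particular, Algorithm 1 converges locally and linearly if $n_c=\infty$, or if*

$$4(n_c+1)\beta^{n_c-1}<\frac{\mu-|\lambda_m|}{\mu+|\lambda_m|}(1-E^2). \tag{4}$$

The proof is in Appendix A. Since $\beta<1$ and $E<1$, condition (4) holds for all large $n_c$, already for $\ell=3$. Thus the accuracy condition (2), which costs products with $A$, is replaced by a condition on the quadrature, which costs none. Any inner stopping test may be used, as long as the shifts of a column advance together for at least $\ell$ steps. Multiple eigenvalues are allowed.

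As $\ell$ grows, (3) tends to the factor $\gamma_{m+1}/\gamma_j$ of exact FEAST with $m_0=m$, and the excess is at most $C_\lambda E$. For $n_c=\infty$ and an eigenvalue at the center, (3) gives $\sigma_0\le E$. IFEAST then attains the guarantee of the best polynomial filter of degree $\ell-1$ without being told where the unwanted eigenvalues are.

### 2.2. Coarse Quadrature Rules and Distant Initial Guesses

Theorem 1 is local, needs a fine rule when $\ell$ is small, and gains nothing from $m_0>m$. The following variant addresses these three points.

> **Algorithm 2. Safeguarded IFEAST**
>
> **Start with** the harmonic Ritz pairs $(\theta_j,q_j)$ of a subspace of dimension $m_0\ge m$. Always normalize so that $\|Aq_j\|=1$.
>
> **For each** subspace iteration:
> 1. Put $u_j=(A-\theta_j)q_j$. Apply at least $\ell-1$ steps of MINRES, started at zero, to $(z_k-A)d_{k,j}=u_j$, with equally many steps for all $k$.
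> 2. Form $\displaystyle\tilde q_j=q_j+\sum_k\omega_k\frac{1+\theta_j^{\,n_c-1}z_k}{z_k-\theta_j}\,d_{k,j}$.
> 3. Keep the first $m_0$ harmonic Ritz pairs of $\operatorname{span}\{q_j,\tilde q_j:j\le m_0\}$.

Step 2 is the residual form of FEAST with its weights multiplied by $1+\theta_j^{n_c-1}z_k$. For $\theta_j$ in the interval, this correction is exponentially small in $n_c$.

**Theorem 2.** *Let $A$ be nonsingular, let $\ell\ge3$, and let $n_c\ge2$ be any even integer. Suppose that the initial harmonic Ritz values are finite. Then in Algorithm 2:*

*(i) Each $|\theta_j|$ is nonincreasing, and the sum of $\sum_j\|u_j\|^2$ over all iterations is finite.*

*(ii) Suppose that $|\theta_\nu|<|\lambda_{\nu+1}|$ at some iteration, where $m\le\nu\le m_0$ and $\nu<n$. Then $\mathcal X=\operatorname{span}\{q_1,\dots,q_\nu\}$ converges to $\operatorname{span}\{x_1,\dots,x_\nu\}$. For every wanted $\lambda$ we have $\tilde\varepsilon_\lambda\le(\sigma'_\lambda+o(1))\,\varepsilon_\lambda$, where*

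$$\sigma'_\lambda=\min\left\{\sqrt{1-\frac{\mu-|\lambda|}{10\mu}(1-E^2)},\ \ \big(1+\mu|\lambda|^{n_c-1}\big)\hat\rho(\mu)+C_\lambda E\right\}<1. \tag{5}$$

The hypothesis of (ii) holds with $\nu=m$ as soon as $m$ harmonic Ritz values lie in the interval. Some hypothesis is needed, because the initial subspace could be orthogonal to a wanted eigenvector. When it holds with $\nu=m_0$, the factor (5) does not involve $\lambda_{m+1},\dots,\lambda_{m_0}$, however close these are to the contour.

## 3. Relationship between MINRES on a Circle and Polynomial Filters

Fix $u\ne0$ and $s\ge1$, and let $\mathcal W=\operatorname{span}\{u,Au,\dots,A^{s-1}u\}$. For $|z|=1$, the MINRES iterate $d_z=d_z(u)\in\mathcal W$ minimizes the norm of $r_z=u-(z-A)d_z$. We write $\zeta=\operatorname{Re}z$.

In [3] the integrand is interpreted as the resolvent of a nonlinear eigenvalue problem. On the circle it has a simpler description.

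### 3.1. The MINRES Iterate is a Rational Function of the Shift

In the monomial basis of $\mathcal W$, the forms $v^H(I+A^2)v$ and $v^HAv$ have real symmetric matrices. They satisfy $2|v^HAv|<v^H(I+A^2)v$ for $v\neq0$. A real simultaneous diagonalization, followed by a scaling, therefore gives a basis $V$ of $\mathcal W$ with

$$V^H(I+A^2)V=I+K^2,\qquad V^HAV=K=\operatorname{diag}(\kappa_i),\qquad|\kappa_i|<1 .$$

If $u\in\mathcal U$, then $|\kappa_i|/(1+\kappa_i^2)\le\mu/(1+\mu^2)$, so that $|\kappa_i|\le1/\mu$. Since $I-K^2$ is invertible, there are unique real vectors $a,b$ with

$$u=V(a+b),\qquad V^Hu=K^2a+b .$$

**Lemma 3.** *We have $V^HA^2V\preceq I$. For $|z|=1$,*

$$d_z=V\big[(z-K)^{-1}b-(I-zK)^{-1}Ka\big], \tag{6}$$

$$\|r_z\|^2=\psi(\zeta):=\sum_i\frac{(1-\kappa_i^2)^2\,a_ib_i}{1+\kappa_i^2-2\kappa_i\zeta}. \tag{7}$$

*Proof.* Put $\Theta=I-V^HA^2V=V^HV-K^2$. Then

$$0\preceq(V-AVK)^H(V-AVK)=\Theta-K\Theta K.$$

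Hence $\Theta\succeq K^j\Theta K^j$ for all $j$, and letting $j\to\infty$ gives $\Theta\succeq0$.

The normal equations for $d_z$ have the matrix $I+K^2-2\zeta K=(I-zK)(I-\bar zK)$. Their right hand side is

$$V^H(\bar z-A)u=\bar z(I-zK)b-(I-\bar zK)Ka .$$

This gives (6). Next, $\|r_z\|^2=\|u\|^2-\|(z-A)d_z\|^2$, where

$$\|u\|^2=\|Ka\|^2+\|b\|^2+\sum_i(1+\kappa_i^2)a_ib_i, \tag{8}$$

$$\|(z-A)d_z\|^2=\sum_i\Big|b_i-\frac{z-\kappa_i}{1-z\kappa_i}\,\kappa_ia_i\Big|^2 .$$

The last fraction has modulus one and real part $\big(\zeta(1+\kappa_i^2)-2\kappa_i\big)/|z-\kappa_i|^2$. Subtracting gives (7). ∎

### 3.2. The Squared Residual is Convex in the Real Part of the Shift

The products $a_ib_i$ can have either sign. The next lemma controls the sums in which they appear, and it is the key to both theorems.

**Lemma 4.** *The function $\psi$ is convex on $[-1,1]$. For nonreal $z$ on the circle and for $\lambda\in(-1,1)$,*

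$$\sum_i\frac{\kappa_i^2a_ib_i}{|z-\kappa_i|^2}\ge0,\qquad\sum_i\frac{\kappa_i^2a_ib_i}{1-\lambda\kappa_i}\ge0. \tag{9}$$

*Proof.* Let $s'=\dim\mathcal W$. The squared distance from $u$ to $(z-A)\mathcal W$ is a quotient of Gram determinants. The numerator belongs to the vectors $u,(z-A)u,\dots,(z-A)A^{s'-1}u$. These arise from $u,Au,\dots,A^{s'}u$ by a triangular transformation with diagonal entries $\pm1$, so the numerator does not depend on $z$. The denominator is a constant multiple of $\det(I+K^2-2\zeta K)$. Thus

$$\psi(\zeta)=c\Big/\prod_i(1+\kappa_i^2-2\kappa_i\zeta),\qquad c\ge0 .$$

This function is zero or log-convex, and so it is convex.

By (7), $\psi(\pm1)=\sum_i(1\pm\kappa_i)^2a_ib_i$. Subtracting $\psi$ from its chord gives

$$0\le\sum_i(1+\kappa_i^2+2\kappa_i\zeta)a_ib_i-\psi(\zeta)=4(1-\zeta^2)\sum_i\frac{\kappa_i^2a_ib_i}{|z-\kappa_i|^2},$$

which is the first inequality. For the second, apply Parseval's identity to $\sin\phi/|e^{\mathrm i\phi}-\kappa|^2=\sum_{j\ge0}\kappa^j\sin((j+1)\phi)$. This gives

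$$\frac1{1-\lambda\kappa}=\frac1\pi\int_0^{2\pi}\frac{\sin^2\phi\,d\phi}{|e^{\mathrm i\phi}-\lambda|^2\,|e^{\mathrm i\phi}-\kappa|^2},$$

so the second sum in (9) is an integral of the first against a nonnegative weight. ∎

### 3.3. Comparison with the Best Polynomial Filter

**Lemma 5.** *If $u\in\mathcal U$ and $s\ge\ell-1$, then*

$$\|Ka\|^2\ge(1-E^2)\|u\|^2,\qquad\|b\|\le E\|u\|,\qquad\max_{|z|=1}\|r_z\|\le E\|u\| .$$

*Proof.* Let $p$ be admissible in the definition of $E$, and put $y=p(A)u$, $h_0=V^Hy$ and $h_1=V^HAy$. We can write $y=p(z)u-(z-A)v_z$, where $v_z\in\mathcal W$ is a polynomial in $z$. The minimizer of $\|y-(z-A)d\|$ over $d\in\mathcal W$ is therefore $p(z)d_z-v_z$, and its residual is $p(z)r_z$.

By the normal equations, this minimizer also equals $V(I+K^2-2\zeta K)^{-1}(\bar zh_0-h_1)$. Integrating both expressions against $dz/(2\pi\mathrm i)$ and using (6), we get

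$$p(K)b=(I-K^2)^{-1}(h_0-Kh_1)=\tfrac12(h_++h_-),\qquad h_\pm=(I\mp K)^{-1}(h_0\mp h_1).$$

At $z=\pm1$, Pythagoras' theorem reads $\|y\|^2=p(\pm1)^2\psi(\pm1)+\|h_\pm\|^2$. We average these two identities and use $\frac12(\|h_+\|^2+\|h_-\|^2)\ge\|p(K)b\|^2$. Since $|p|\ge1$ on $[-1,1]$, this gives

$$\|p(A)u\|^2\ge\|b\|^2+\tfrac12\big(\psi(1)+\psi(-1)\big)=\|u\|^2-\|Ka\|^2,$$

where the equality is (8). The two identities also give $\psi(\pm1)\le\|p(A)u\|^2$, and convexity extends this bound to $[-1,1]$. Taking the infimum over $p$ proves all three claims. ∎

## 4. Results and Discussions

We illustrate Theorem 1 with two examples that can be checked by hand. In both, $m=m_0=1$ and the wanted eigenvalue is $0$.

### 4.1. Example I: Two Steps Are Not Enough

Let $A=\operatorname{diag}(0,2,-2)$ and $q=(1,t,t)^T$ with small $t\ne0$, and take exactly two MINRES steps. Let $J$ exchange the last two coordinates, so that $JAJ=-A$ and $Jq=q$. The MINRES solutions then satisfy $y_{-z}=-Jy_z$.

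The nodes are symmetric under $z\mapsto-z$, so $J\tilde q=\tilde q$. The only vectors of $\operatorname{span}\{q,Aq\}$ fixed by $J$ are the multiples of $q$. Hence IFEAST stagnates arbitrarily close to the eigenvector, for every even $n_c$ and for $n_c=\infty$. The number three in Theorem 1 cannot be lowered.

### 4.2. Example II: Large Inner Residuals

Let $A=\operatorname{diag}(0,L,-L,2L,-2L)$ with $L\ge2$, let $w=t(0,4,4,1,1)^T$, and put $u=Aw$. Take exactly three steps and fix $n_c$. We let $t\to0$ and then $L\to\infty$.

Among polynomials of degree at most two with $p(0)=1$, the minimum of $\|p(A)u\|$ is $\frac35\|u\|$. Rescaling $A$ by $1/L$ sends the shifts to zero, so $\|r_z\|/\|u\|\to\frac35$. By (14) below, the inner residual norms are $\|r_z\|$ to first order in $t$. Since $\Delta=1$,

$$\alpha_1\Delta\sim\tfrac35\sqrt{40/34}\;L\approx0.65\,L .$$

The factor in (1) thus tends to infinity.

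On the other hand, the polynomial $(5L^2-2x^2)/(5L^2-2)$ gives $E\le3L^2/(5L^2-2)$, so the factor (3) is at most $\frac35+o(1)$. To first order, the new error is $p(A)w$ with $p(0)=1$ and $\deg p\le2$. The true factor of this step is therefore at least $\frac35$, and (3) is asymptotically attained.

## 5. Conclusion

On a finely discretized circle, and in the two cases of Theorem 1, three MINRES steps shared by all shifts are enough for the local convergence of Hermitian IFEAST. Further steps improve the guaranteed rate but are not needed for convergence. The safeguards of Algorithm 2 extend this to every even number of nodes and make the residuals converge from distant starts.

Unlike (1), our results are specific to MINRES and to circles, and we have not estimated the size of the neighborhood in Theorem 1. We do not know whether Algorithm 1 itself always converges locally with three steps when the quadrature is coarse, or when different shifts receive different numbers of steps.

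## Appendix A. IFEAST Convergence Bounds

### A.1. One Error Vector

Let $\lambda$ be wanted, let $0\ne w\in\mathcal U$, and apply Section 3 to $u=(A-\lambda)w$ with $s\ge\ell-1$. The spectral theorem and Lemma 3 give

$$1-\frac{|\lambda|}\mu\le\frac{\|u\|^2}{\|w\|_\lambda^2}\le1+\frac{|\lambda|}\mu,\qquad\|Vy\|_\lambda^2\le y^H(I-\lambda K)y. \tag{10}$$

**Lemma 6.** *The vector $d=\hat\rho(\lambda)^{-1}\sum_k\omega_k(z_k-\lambda)^{-1}d_{z_k}$ satisfies $\|w+d\|_\lambda\le\sigma_\lambda\|w\|_\lambda$.*

*Proof. Exact integration.* For $n_c=\infty$, the residue theorem and (6) show that $d$ equals

$$d^\infty=-V(I-\lambda K)^{-1}Ka.$$

We have $V^HA(A-\lambda)w=V^HAu=K(a+b)$. Hence (10) and (9) give

$$\|w\|_\lambda^2-\|w+d^\infty\|_\lambda^2\ \ge\ \sum_i\frac{\kappa_i^2(a_i^2+2a_ib_i)}{1-\lambda\kappa_i}\ \ge\ \sum_i\frac{\kappa_i^2a_i^2}{1-\lambda\kappa_i}. \tag{11}$$

By $|\kappa_i|\le1/\mu$, Lemma 5 and (10), the last sum is at least $\frac{\mu-|\lambda|}{\mu+|\lambda|}(1-E^2)\|w\|_\lambda^2$. This gives the square root in (3).

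*Quadrature.* For finite $n_c$, partial fractions give

$$g(t):=\frac1{\hat\rho(\lambda)}\sum_k\frac{\omega_k}{(z_k-\lambda)(z_k-t)}=\frac{\hat\rho(t)/\hat\rho(\lambda)-1}{t-\lambda}=-\frac{t^{n_c}-\lambda^{n_c}}{(t-\lambda)(1+t^{n_c})}.$$

Since $-\kappa/(1-z\kappa)=1/(z-1/\kappa)$, formula (6) yields

$$d=d^\infty+V\,\frac{\hat\rho(K^{-1})}{\hat\rho(\lambda)}(I-\lambda K)^{-1}Ka+Vg(K)b,$$

where $\hat\rho(1/\kappa_i)$ is read as $0$ if $\kappa_i=0$.

We have $0\le\hat\rho(1/\kappa_i)\le\hat\rho(\mu)$, and the last sum in (11) is at most $\|w\|_\lambda^2$. By (10), the second term therefore has $\lambda$-norm at most $\|w\|_\lambda\,\hat\rho(\mu)/\hat\rho(\lambda)$. Also $|g(\kappa_i)|\le n_c\beta^{n_c-1}$, so by (10) and Lemma 5 the third term has $\lambda$-norm at most $2n_c\beta^{n_c-1}E\|w\|_\lambda$. This proves the first alternative in (3).

*Accurate solves.* Put $c_k=\omega_k/\big(\hat\rho(\lambda)(z_k-\lambda)\big)$. From $d_z=(z-A)^{-1}(u-r_z)$ we get

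$$w+d=\frac{\hat\rho(A)}{\hat\rho(\lambda)}\,w-e,\qquad e=\sum_kc_k(z_k-A)^{-1}r_{z_k}.$$

To bound $e$ we use only $|c_k|\le2/(n_c|z_k-\lambda|)$. For real $t\neq\pm1$,

$$\frac1{n_c}\sum_k\frac1{|z_k-t|^2}=\frac{2\hat\rho(t)-1}{1-t^2}\le\frac1{|1-t^2|}.$$

The Cauchy-Schwarz inequality in each eigenvector component, followed by Lemma 5 and (10), now gives

$$\|e\|_\lambda^2\le\sup_{|t|\ge\mu}\frac{t(t-\lambda)}{t^2-1}\cdot\frac4{n_c}\sum_k\frac{\|r_{z_k}\|^2}{|z_k-\lambda|^2}\le C_\lambda^2E^2\|w\|_\lambda^2. \tag{12}$$

The same holds with integrals for $n_c=\infty$. This proves the second alternative. ∎

### A.2. Extraction

From here on, constants may depend on $A$, $\nu$, $m_0$ and $n_c$.

**Lemma 7.** *As $\varepsilon\to0$, the following hold. Statements about harmonic Ritz pairs assume that $A$ is nonsingular.*

*(i) After scaling, and for a suitable orthonormal basis of each eigenspace, the Ritz vectors of $\mathcal X$ are $q_j=x_j+w_j+O(\varepsilon\varepsilon_{\lambda_j})$. The same is true of the harmonic Ritz vectors, whose values satisfy*

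$$\lambda_j(\theta_j-\lambda_j)=\|w_j\|_{\lambda_j}^2+O(\varepsilon\varepsilon_{\lambda_j}^2). \tag{13}$$

*(ii) Let $w_j'\in\mathcal U$ be $O(\varepsilon_{\lambda_j})$ for $j\le\nu$. A subspace spanned by vectors $x_j+w_j'+o(\varepsilon_{\lambda_j})$ has error vectors $w_j'+o(\varepsilon_{\lambda_j})$.*

*(iii) Let $\mathcal S\supseteq\mathcal X$, and let $\mathcal Y$ be spanned by the first $\nu$ harmonic Ritz vectors of $\mathcal S$. Then $\varepsilon_\lambda(\mathcal Y)\le(1+o(1))\,\varepsilon_\lambda(\mathcal X)$, uniformly in $\mathcal S$.*

*Proof.* (i) Let $X_1$, $W$ and $U$ have the columns $x_j$, $w_j$ and $(A-\lambda_j)w_j$ for $j\le\nu$. Put $Z=X_1+W$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_\nu)$, so that $AZ=Z\Lambda+U$. Take $h=0$ for Ritz pairs and $h=1$ for harmonic Ritz pairs. The projected matrix is

$$M=(Z^HA^hZ)^{-1}Z^HA^{h+1}Z=\Lambda+F,\qquad F=(Z^HA^hZ)^{-1}W^HA^hU .$$

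For $\lambda_j=\lambda$ we have $Fe_j=O(\varepsilon\varepsilon_\lambda)$ and

$$(z-M)^{-1}e_j=\frac{e_j+(z-M)^{-1}Fe_j}{z-\lambda}.$$

Integrating over a small fixed circle around $\lambda$ shows that the corresponding spectral projector of $M$ maps $e_j$ to $e_j+O(\varepsilon\varepsilon_\lambda)$. The extracted vectors with values near $\lambda$ thus span a space with basis $x_j+w_j+O(\varepsilon\varepsilon_\lambda)$, where $\lambda_j=\lambda$.

Use the Euclidean inner product if $h=0$, and the one defined by $A^2/\lambda^2$ if $h=1$. This basis has Gram matrix $I+O(\varepsilon\varepsilon_\lambda)$, and the extracted vectors are orthonormal after scaling. The two bases therefore differ by a unitary matrix up to $O(\varepsilon\varepsilon_\lambda)$. We absorb that matrix into the choice of the $x_j$. Finally, (13) follows from $\theta_j-\lambda=q_j^HA(A-\lambda)q_j/q_j^HAq_j$.

(ii) Write the spanning vectors as $X_1(I+F_1)+W'+F_2$, where the columns of $F_2$ lie in $\mathcal U$. The $j$th columns of $F_1$ and $F_2$ are $o(\varepsilon_{\lambda_j})$. The error matrix $\tilde W=(W'+F_2)(I+F_1)^{-1}$ is bounded and satisfies $\tilde W=W'+F_2-\tilde WF_1$.

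(iii) Apply Cauchy interlacing for $A^{-1}$ to $A\mathcal X\subseteq A\mathcal S\subseteq\mathbb C^n$, treating positive and negative values separately. With the labeling of (i), $\mathcal S$ has harmonic Ritz values $\theta_j^{\mathcal S}$ between $\lambda_j$ and $\theta_j$ for $j\le\nu$. All its other values have modulus at least $\mu$. For small $\varepsilon$, the $\theta_j^{\mathcal S}$ are therefore the values that belong to $\mathcal Y$.

The compression of $A^{-2}$ to $A\mathcal Y$ has trace at least $\sum_j(\theta_j^{\mathcal S})^{-2}$, which tends to $\sum_{j\le\nu}\lambda_j^{-2}$. This is the largest possible trace, and only $\operatorname{range}X_1$ attains it. By compactness, $\varepsilon(\mathcal Y)\to0$ uniformly in $\mathcal S$. Now sum (13) over $\lambda_j=\lambda$ for both $\mathcal Y$ and $\mathcal X$, and use $\lambda(\theta_j^{\mathcal S}-\lambda)\le\lambda(\theta_j-\lambda)$. ∎

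### A.3. Proof of Theorem 1

We first show that $d_z(u)$, with $d_z(0)=0$, is jointly continuous in $z$ and $u$. This is clear where the Krylov space has dimension $s$. At a point where its dimension is $s'<s$, the residual after $s'$ steps is continuous and vanishes. The residual after $s$ steps is no larger, so nearby iterates tend to the exact solution, which is the iterate at that point.

Moreover, $d_z(u)$ is homogeneous in $u$, and only the finitely many values $s\le n$ matter. Uniform continuity on compact sets therefore gives $d_z(\hat u)=d_z(u)+o(\tau)$ whenever $u=O(\tau)$ and $\hat u-u=o(\tau)$, uniformly in $z$ and $s$.

Let $q=x+w+O(\varepsilon\tau)$ be one of the first $m$ columns, as in Lemma 7(i), with $\tau=\varepsilon_\lambda$. Suppose that it receives $s+1$ steps. Put $u=(A-\lambda)w$ and $\hat u=(A-\lambda)q$, and let $\hat{\mathcal W}$ be the Krylov space of $\hat u$ for $s$ steps. Then $\hat{\mathcal W}\perp x$, and MINRES searches the space $\operatorname{span}\{q\}+\hat{\mathcal W}$.

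The trial vector $(q+d_z(\hat u))/(z-\lambda)$ has residual $\hat r=r_z(\hat u)/(z-\lambda)=O(\tau)$. This residual is orthogonal to $x$ and to $(z-A)\hat{\mathcal W}$. Let $f$ be the component of $(z-A)q$ orthogonal to $(z-A)\hat{\mathcal W}$, so that $f=(z-\lambda)x+O(\tau)$. The minimal residual is $\hat r-ff^H\hat r/\|f\|^2=\hat r+O(\tau^2)$. Hence the MINRES iterate is

$$y_z=\frac{x+w+d_z(u)}{z-\lambda}+o(\tau). \tag{14}$$

Summing over the shifts gives $\tilde q/\hat\rho(\lambda)=x+(w+d)+o(\tau)$, with $d$ as in Lemma 6 (and $d=0$ if $w=0$). By Lemmas 6 and 7(ii), the span of $\tilde q_1,\dots,\tilde q_m$ has errors at most $(\sigma_\lambda+o(1))\varepsilon_\lambda$. This proves case (a). Case (b) follows by applying Lemma 7(iii) to this span.

Finally, $\hat\rho(\mu)/\hat\rho(\lambda)\le2\beta^{n_c}$ and $\sqrt{1-t}\le1-t/2$. So (4), or $n_c=\infty$, makes every $\sigma_\lambda$ less than one. For small $\varepsilon$ all errors then contract, and the estimate can be iterated. ∎

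### A.4. Proof of Theorem 2

**A descent inequality.** For real $\theta$, put

$$c_k=\omega_k\frac{1+\theta^{n_c-1}z_k}{z_k-\theta},\qquad\rho_\theta(t)=(1+\theta^{n_c-1}t)\,\hat\rho(t),$$

$$f_1(t)=\hat\rho(t)\sum_{j=0}^{n_c-2}\theta^jt^j,\qquad f_2(t)=\hat\rho(t)\sum_{j=0}^{n_c-2}\theta^jt^{n_c-2-j}.$$

Since $n_c$ is even, $\sum_{j=0}^{n_c-2}x^j\ge\frac12$ on $[-1,1]$. Factoring out the largest term of each sum shows that, for $|t|\le1$,

$$f_1(t)\ge\tfrac14,\qquad f_2(t)\ge\tfrac14\theta^{n_c-2}. \tag{15}$$

Because $\sum_k\omega_k=0$ and $\rho_\theta(\theta)=1$, partial fractions give

$$\sum_k\frac{c_k}{z_k-t}=\frac{\rho_\theta(t)-1}{t-\theta}=-tf_2(t),\qquad\sum_k\frac{c_k\,t}{1-z_kt}=tf_1(t). \tag{16}$$

The second identity is the first one evaluated at $1/t$. For real $t$ and $|z|=1$ we also have

$$\frac1{z-t}-\frac t{1-zt}=\bar z\Big(1-\frac{2\mathrm it\operatorname{Im}z}{|z-t|^2}\Big),\qquad\operatorname{Im}(c_k\bar z_k)=-\frac{(1+\theta^{n_c})\operatorname{Im}z_k}{n_c|z_k-\theta|^2}.$$

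At $t=0$, (16) gives $\sum_kc_k\bar z_k=0$. Subtracting the two identities in (16) and taking real parts therefore yields

$$f_1(t)+f_2(t)=\frac{2(1+\theta^{n_c})}{n_c}\sum_k\frac{(\operatorname{Im}z_k)^2}{|z_k-\theta|^2\,|z_k-t|^2}.$$

By the first inequality in (9), it follows that $\sum_i(f_1+f_2)(\kappa_i)\,\kappa_i^2a_ib_i\ge0$ for every $u\ne0$.

Now let $d=\sum_kc_kd_{z_k}(u)$. By (6) and (16), $d=-VD$ with $D=K\big(f_1(K)a+f_2(K)b\big)$. Put

$$P_i=\kappa_i^2\big(f_1(\kappa_i)a_i^2+f_2(\kappa_i)b_i^2\big),\qquad P=\sum_iP_i.$$

The inequality just proved and the Cauchy-Schwarz inequality give

$$-d^HAu=D^TK(a+b)\ge P,\qquad D_i^2\le(f_1+f_2)(\kappa_i)\,P_i. \tag{17}$$

**Part (i).** Let $\mathcal S$ be the space in Step 3, let $\Pi$ be the orthogonal projector onto $A\mathcal S$, and put $B=\Pi A^{-1}\Pi$. The new values $|\tilde\theta_j|^{-1}$ are the $m_0$ largest singular values of $B$. The old values $|\theta_j|^{-1}$ are the singular values of a compression of $B$. Hence $|\tilde\theta_j|\le|\theta_j|$. Also $|\theta_j|\ge|\lambda_1|>0$.

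The $\theta_j$ thus stay in a compact set that excludes zero. By (15), $f_1$ and $f_2$ are bounded above and below on $[-1,1]$ by positive constants that do not depend on the iteration.

Take $\theta=\theta_j$ and $u=u_j\ne0$. At least two steps are made, so $Au=Vy$ for some $y$, and

$$\|y\|^2\le y^H(I+K^2)y\le(1+\|A\|^2)\|Au\|^2.$$

Since $\|Au\|^2=y^HK(a+b)$, we obtain $\|K(a+b)\|^2\ge\|Au\|^2/(1+\|A\|^2)$. Thus $P$ is at least a positive constant times $\|u\|^2$. By Lemma 3 and (17), $\|Ad\|^2\le\|D\|^2$ is at most a constant times $P$, and $d\ne0$. As $Ad\in A\mathcal S$,

$$\|\Pi u_j\|\ge\frac{|(Ad)^Hu_j|}{\|Ad\|}\ge c\,\|u_j\|,$$

with $c>0$ independent of the iteration.

The vectors $Aq_j$ are orthonormal, $u_j\perp Aq_j$, and $BAq_j=(Aq_j-\Pi u_j)/\theta_j$. Ky Fan's maximum principle for $B^2$ gives

$$\sum_j\tilde\theta_j^{-2}\ge\sum_j\|BAq_j\|^2\ge\sum_j\theta_j^{-2}\big(1+c^2\|u_j\|^2\big).$$

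The left side never exceeds $m_0\lambda_1^{-2}$, so summing over the iterations proves (i).

**Part (ii).** By (i), every accumulation point of the first $\nu$ pairs consists of $\nu$ orthogonal eigenvectors whose eigenvalues have modulus less than $|\lambda_{\nu+1}|$. Hence $\varepsilon\to0$.

For a wanted $\lambda$ and $0\ne w\in\mathcal U$, take $\theta=\lambda$ and $u=(A-\lambda)w$ in the descent inequality. For $|t|\le1$, pairing terms gives

$$f_1(t)-f_2(t)=\hat\rho(t)\sum_{0\le j<n_c/2-1}(\lambda t)^j\big(1-\lambda^{n_c-2-2j}\big)\big(1-t^{n_c-2-2j}\big)\ge0.$$

Indeed, the terms decrease in modulus, and they are either all nonnegative or alternate in sign starting from a nonnegative one. Furthermore,

$$(1-\lambda t)f_1(t)\le\frac{1+|t|^{n_c-1}}{1+t^{n_c}}\le\frac54.$$

So $(1-\lambda t)(f_1+f_2)(t)\le\frac52$. For $\eta\ge0$, (10) and (17) then give

$$\|w\|_\lambda^2-\|w+\eta d\|_\lambda^2\ge\big(2\eta-\tfrac52\eta^2\big)P .$$

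With $\eta=\frac25$, the right side is at least $\frac1{10}\|Ka\|^2$ by (15). Lemma 5 and (10) turn this into the first factor in (5).

With $\eta=1$, (16) gives $w+d=\rho_\lambda(A)w-\sum_kc_k(z_k-A)^{-1}r_{z_k}$. The sum obeys (12), because $|c_k|\le2/(n_c|z_k-\lambda|)$. Both $\hat\rho(t)$ and $t\hat\rho(t)$ decrease for $t\ge1$, so $|\rho_\lambda(t)|\le(1+\mu|\lambda|^{n_c-1})\hat\rho(\mu)$ for $|t|\ge\mu$. This gives the second factor in (5).

It remains to pass to the iterates. Scale the $q_j$ as in Lemma 7(i). Then $\theta_j=\lambda_j+O(\varepsilon_{\lambda_j}^2)$ and $u_j=(A-\lambda_j)w_j+o(\varepsilon_{\lambda_j})$. By the continuity shown in A.3, for wanted $\lambda_j$ the vector $\tilde q_j-q_j$ differs by $o(\varepsilon_{\lambda_j})$ from the vector $d$ that belongs to $w_j$.

The space $\mathcal S$ contains the span of the vectors $q_j+\eta_j(\tilde q_j-q_j)$, $j\le\nu$. For wanted $\lambda_j$, choose $\eta_j\in\{\frac25,1\}$ according to the smaller factor in (5), and put $\eta_j=0$ otherwise. Parts (ii) and (iii) of Lemma 7 now give $\tilde\varepsilon_\lambda\le(\sigma_\lambda'+o(1))\varepsilon_\lambda$. ∎

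## References

1. E. Polizzi, *Density-matrix-based algorithm for solving eigenvalue problems*, Phys. Rev. B, 79 (2009), 115112.
2. P. T. P. Tang and E. Polizzi, *FEAST as a subspace iteration eigensolver accelerated by approximate spectral projection*, SIAM J. Matrix Anal. Appl., 35 (2014), pp. 354–390.
3. B. Gavin and E. Polizzi, *An improved Krylov eigenvalue strategy using the FEAST algorithm with inexact system solves*, arXiv:1706.00692 (2017); journal version in Numer. Linear Algebra Appl., 25 (2018).
4. R. Freund, *On conjugate gradient type methods and polynomial preconditioners for a class of complex non-Hermitian matrices*, Numer. Math., 57 (1990), pp. 285–312.
5. R. B. Morgan, *Computing interior eigenvalues of large matrices*, Linear Algebra Appl., 154–156 (1991), pp. 289–309.
6. G. H. Golub and Q. Ye, *Inexact inverse iteration for generalized eigenvalue problems*, BIT, 40 (2000), pp. 671–684.
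7. M. Robbé, M. Sadkane and A. Spence, *Inexact inverse subspace iteration with preconditioning applied to non-Hermitian eigenvalue problems*, SIAM J. Matrix Anal. Appl., 31 (2009), pp. 92–113.
8. B. Gavin, A. Międlar and E. Polizzi, *FEAST eigensolver for nonlinear eigenvalue problems*, J. Comput. Sci., 27 (2018), pp. 107–117.
9. E. Polizzi, *FEAST Eigenvalue Solver v4.0 User Guide*, arXiv:2002.04807 (2020).
10. D. Kressner, Y. Liu, J. E. Roman, M. Shao and N. Shao, *Linear convergence of iterative contour integral-based eigensolvers for nonlinear eigenvalue problems*, arXiv:2606.13357 (2026).
11. N. Kodali, K. Ramakrishnan and P. Motamarri, *Residual-based Chebyshev filtered subspace iteration for sparse Hermitian eigenvalue problems tolerant to inexact matrix-vector products*, arXiv:2503.22652 (2025).
12. Z. Jia, *On convergence of the inexact Rayleigh quotient iteration with MINRES*, arXiv:0906.2238 (2009).
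13. Y. Saad, *Numerical Methods for Large Eigenvalue Problems*, Manchester University Press, 1992.
14. V. Simoncini and L. Eldén, *Inexact Rayleigh quotient-type methods for eigenvalue computations*, BIT, 42 (2002), pp. 159–182.
15. B. Gavin and E. Polizzi, *Enhancing the performance and robustness of the FEAST eigensolver*, arXiv:1605.08771 (2016).
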